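# Optimal Generalization Bounds under the Independent and Task-Identically Distributed Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Independent and Task-Identically Distributed (ITID) theory of Zheng, Sang, Li, Yu and Xu bounds excess risk by a task complexity term plus $\gamma$, the conditional entropy of the prediction given the task-correlated variables. We determine the minimax excess risk of this model up to universal constants. Consider $n$ samples, $T$ task configurations and a class of graph dimension $d$, and put $\lambda=\ln(e/\gamma)$. When the test distribution is the average training distribution, the rate, capped at one, is

$$
\sqrt{\frac{\min\{T,d\}}{n}}+\sqrt{\frac{\gamma d\,\min\{T,1+\log_2\lambda\}}{n}}+\frac{d\lambda}{n\ln\!\big(e+d\lambda^2/(n\gamma)\big)} .
$$

It has no additive $\gamma$ and does not depend on the number of labels. Empirical risk minimization attains it without observing the generative variables, and no learner does better. The factor $\min\{T,1+\log_2\lambda\}$ replaces the factor $\lambda$ given by localized VC theory. A shift of the task-uncorrelated variables adds a term of order $\gamma$, whose exact value is $2\gamma$ for $\gamma\le1/4$ bit. Our lower bounds also show that the original dimension-free bound needs an extra hypothesis. We give two hypotheses under which it holds, with the coefficient of $\gamma$ halved.

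## 1 Introduction

Classical generalization bounds measure the size of a hypothesis class. They do not reward a class for ignoring background, position or other factors that are irrelevant to the task. Zheng, Sang, Li, Yu and Xu [1] proposed a model in which this can be rewarded. Inputs are generated from task-correlated variables $G_Y$ and task-uncorrelated variables $G_U$, and only the joint distribution of $G_Y$ and the label must be the same across examples.

Their main theorem concerns a class whose predictions have conditional entropy at most $\gamma$ bits given $G_Y$. Suppose $G_Y$ has $T$ configurations and there are $K$ labels. Theorems 1 and 2 of [1] then assert that, with probability at least $1-\delta$, empirical risk minimization (ERM) has excess risk at most

$$
2\sqrt{\frac{2(TK\ln2+\ln(1/\delta))}{n}}+\gamma. \tag{1}
$$

The last term is written $\gamma/\log 2$ in [1], which is $\gamma$ when entropy is measured in bits.

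This bound leaves two problems. First, it does not tend to zero with $n$, so it does not tell us how much approximate invariance speeds up learning. Second, its proof applies a population entropy bound to the training sample. A rich class can be almost invariant in the population and still memorize the sample, and then (1) fails (Example 1).

What, then, is the best guarantee that $\gamma$ provides? We answer this question for all sample sizes and dimensions. Our contributions are as follows.

- **Generalization bound.** We bound the generalization gap of every hypothesis through its own conditional entropy. Without test shift, the additive $\gamma$ in (1) is replaced by terms that vanish with $n$.
- **Minimax optimality.** Every term, including each logarithm, is necessary for all learners, even improper and randomized ones. In particular, our bound contains the dimension of the class, which (1) does not, and this cannot be avoided.
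- **Exact cost of shift.** The irreducible excess risk under a shift of $G_U$ is $2\gamma$ for $\gamma\le1/4$, and ERM attains it.
- **Dimension-free learning.** Suppose that $G_Y$ is observed, or that there is no shift and the input distribution is known. Then a suitable learner improves (1) for every class, with $K$ removed and $\gamma$ replaced by the optimal $\gamma/2$.

Section 2 gives notation and related work. Section 3 states the main bounds, and Section 4 applies them. Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminary and Related Work

### 2.1 Notations

A hypothesis is a map $h:\mathcal X\to\mathcal Y$, where $|\mathcal Y|=K\ge2$. Its risk under a distribution $\mu$ is $L_\mu(h)=\mu(h(X)\ne Y)$. Its error rate on the training set $S$ is $L_S(h)$.

The *graph dimension* of a class $\mathcal H$ is the VC dimension of the sets $\{(x,y):h(x)=y\}$, $h\in\mathcal H$. For binary hypotheses it is the usual VC dimension. Throughout, $d\ge1$ is an upper bound on it, and $\alpha=d/n$.

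Entropies are in bits, and $H_2$ is the binary entropy function. Kullback–Leibler divergences are in nats. We write $u\lesssim v$ if $u\le Cv$ for a universal constant $C$, and $u\asymp v$ if also $v\lesssim u$.

### 2.2 Localized VC Theory

The classical agnostic rate is $\sqrt\alpha$ [2]. For sets of probability at most $\tau$, the uniform deviation improves to $\sqrt{\tau\alpha\ln(e/\tau)}$ plus a remainder [3], [4]. Baraud [5] treats independent samples that are not identically distributed. For very small $\tau$, the deviation has a Poisson form involving a ratio of logarithms; see Major [6] and Blanchard and Voráček [7]. Chen, Liang and Wang [8] recently gave matching deviation bounds at every disagreement scale, even for dependent samples.

These are the strongest earlier tools we know for our problem. A hypothesis of conditional entropy $\gamma$ disagrees with a function of $G_Y$ with probability at most $\gamma/2$ [9]. For $T\le d$, localization therefore gives the term $\sqrt{\gamma\alpha\ln(e/\gamma)}$. Conditional entropy carries more information than this disagreement probability. We use it to replace $\ln(e/\gamma)$ by the smaller of $T$ and an iterated logarithm. The Poisson form of our remainder is familiar from [6]–[8] as an empirical deviation. Here we prove that it also limits every learner.

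Another line of work localizes at the best risk in the class. There ERM is suboptimal [10], and improper learners attain the optimal binary rate [11] and nearly optimal multiclass rates [12]. Those bounds gain nothing from invariance when the best risk is of constant order.

### 2.3 Invariance and Non-IID Generalization Theories

Shao, Montasser and Blum [13] study PAC learning under transformation invariances of the data. Ye et al. [14] and Yi et al. [15] bound out-of-distribution error through the variation of features or losses across environments and spurious attributes. Our upper bound on the cost of shift is a short comparison of the kind used in domain adaptation [16] and in [1]. What we add is that its constant is optimal among all learners.

Benedek and Itai [17] showed that a small cover suffices for learning when the input distribution is known. Dudley et al. [18] showed that it need not suffice otherwise. The contrast between our Theorems 3 and 4 is a quantitative instance of this phenomenon.

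## 3 ITID Assumption and Optimal Task-related Generalization Bound

### 3.1 Generative Variables and ITID Assumption

As in [1], the generative variables $G=(G_Y,G_U)$ are discrete, and the input is $X=\phi(G)$. We write $Z=G_Y$ and identify its values with $[T]=\{1,\dots,T\}$. Let $\Omega$ be the countable space of pairs $(G,Y)$. Unless stated otherwise, the learner sees only inputs and labels.

**Assumption 1 (ITID [1]).** The training points are drawn independently from distributions $D_1,\dots,D_n$ on $\Omega$. These distributions and the test distribution $Q$ have the same marginal on $(Z,Y)$.

We write $P=\frac1n\sum_iD_i$ and say that there is *no shift* if $Q=P$. The $D_i$ may still differ from each other in that case.

Conditional entropy depends on the distribution of $G_U$, so we must specify the distribution under which it is measured.

**Definition 1 ($\gamma$-dependence).** Let $\gamma_\mu(h)=H_\mu(h(X)\mid Z)$. The class $\mathcal H$ is *$\gamma$-dependent* if $\gamma_\mu(h)\le\gamma$ for all $h\in\mathcal H$ and all mixtures $\mu$ of $P$ and $Q$.

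Without shift, this is the definition of [1] applied to $P$. With shift, mixtures are needed. Appendix C.4 shows that arbitrarily small entropies under $P$ and $Q$ separately can leave every learner with excess risk near $1/2$.

**Example 1.** Let $T=1$, let $X$ be uniform on $N\ge2n$ points, and let $Y=1$. Let $\mathcal H$ consist of the constant $1$ and the indicators of sets of at most $n$ points. This class is $H_2(n/N)$-dependent. The indicator of the training inputs minimizes the empirical risk, yet its excess risk is at least $1-n/N$. For large $n$ and $N\gg n$, this contradicts (1).

### 3.2 Generalization Bound

For $0<\gamma\le1$, define

$$
\lambda=\ln\frac e\gamma,\qquad m=\min\{T,\,1+\lfloor\log_2\lambda\rfloor\},\qquad \xi=\frac{\alpha\lambda^2}{\gamma},\qquad \Psi(\gamma,\alpha)=\frac{\alpha\lambda}{\ln(e+\xi)},
$$

$$
R(\gamma)=\sqrt{\frac{\min\{T,d\}}n}+\sqrt{m\gamma\alpha}+\Psi(\gamma,\alpha). \tag{2}
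$$

For $\gamma>1$, set $R(\gamma)=R(1)$. Our first result does not require the whole class to be nearly invariant.

**Theorem 1.** *Let $\mathcal H$ have graph dimension at most $d$. With probability at least $1-\delta$, for all $h\in\mathcal H$ and all $\gamma>0$ with $\gamma\ge\gamma_P(h)$,*

$$
|L_S(h)-L_P(h)|\le CR(\gamma)+\sqrt{\frac{\ln(1/\delta)}{2n}},
$$

*where $C$ is a universal constant.*

The proof is in Appendix A. The first term of (2) is the cost of learning a function of $G_Y$. The second is the cost of fitting noise through $G_U$. For bounded $T$, it is the classical rate with $d$ replaced by $\gamma d$.

The third term is the cost of memorization. For small $\alpha$, it has order $\alpha$ when $\gamma\le\alpha^2$, and order $\alpha\ln(1/\alpha)/\ln\ln(1/\alpha)$ when $\gamma=\alpha$. It is dominated by the second term when $\gamma\ge\alpha\lambda^2$.

The next theorem is our replacement for (1).

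**Theorem 2.** *Suppose in addition that $\mathcal H$ is $\gamma$-dependent. With probability at least $1-\delta$, every empirical risk minimizer $\hat h$ satisfies*

$$
L_Q(\hat h)\le\inf_{h\in\mathcal H}L_Q(h)+2CR(\gamma)+\sqrt{\frac{2\ln(1/\delta)}n}+2\gamma\,\mathbb I\{Q\ne P\}.
$$

The proof is in Appendix B. The learner needs no knowledge of $G_Y$, $T$ or $\gamma$.

### 3.3 Optimality of the Bound

Define the minimax excess risk under shift by

$$
\mathcal E_1=\sup_{\mathcal H}\ \inf_{\hat h}\ \sup_{D_1,\dots,D_n,Q}\ \Big(\mathbb E\,L_Q(\hat h)-\inf_{h\in\mathcal H}L_Q(h)\Big).
$$

The outer supremum is over generating functions and classes of graph dimension at most $d$. The infimum is over all learners, which may be randomized and may output predictors outside $\mathcal H$. The inner supremum is over ITID distributions, with at most $T$ task configurations, for which $\mathcal H$ is $\gamma$-dependent. Define $\mathcal E_0$ in the same way with the restriction $Q=P$.

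**Theorem 3.** *For all $n,d\ge1$, $T\ge3$, $K\ge2$ and $0<\gamma\le1$,*

$$
\mathcal E_0\asymp\min\{1,R(\gamma)\},\qquad \mathcal E_1\asymp\min\{1,\gamma+R(\gamma)\}.
$$

*If $\gamma\le1/4$, then moreover*

$$
2\gamma\le\mathcal E_1\le2\gamma+C'R(\gamma)
$$

*for a universal constant $C'$. The lower bounds hold with binary labels, finite classes and IID training data.*

The proof is in Appendix C. The iterated logarithm in $m$ has a concrete origin. Different task configurations can violate invariance at very different frequencies, such as $e^{-2},e^{-4},e^{-8},\dots$. Splitting the entropy budget among $m$ such scales produces $m$ estimation errors, each of order $\sqrt{\gamma\alpha/m}$, and these errors add up.

## 4 Application: How Much Data Does an Invariant Model Need?

### 4.1 Learning from Labeled Inputs

Since shift costs $2\gamma$ in any case, a natural target is excess risk of order $\gamma$.

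**Corollary 1.** *Let $T\ge3$ and let $\gamma$ be below a universal constant. The sample size necessary and sufficient for $\mathcal E_0\le\gamma$, and likewise for $\mathcal E_1\le3\gamma$, has order*

$$
\frac{\min\{T,d\}}{\gamma^2}+\frac d\gamma\cdot\frac{\ln(1/\gamma)}{\ln\ln(1/\gamma)}.
$$

The proof is in Appendix D. Without invariance, accuracy $\gamma$ requires order $d/\gamma^2$ samples. For a large model, invariance therefore saves almost a factor $1/\gamma$.

### 4.2 Learning with Side Information

The dependence on $d$ disappears if the learner knows more about the generating process.

**Theorem 4.** *Let $\mathcal H$ be any class, possibly of infinite dimension, with $\gamma_Q(h)\le\gamma$ for all $h\in\mathcal H$. Assume one of the following:*

*(a) $G_Y$ is observed at training and test time;*

*(b) $Q=P$, and the learner knows $T$, $\gamma$ and the input marginal of $P$.*

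*Then some learner outputs a predictor $\hat h$, randomized in case (b), such that with probability at least $1-\delta$,*

$$
L_Q(\hat h)\le\inf_{h\in\mathcal H}L_Q(h)+2\sqrt{\frac Tn}+\sqrt{\frac{2\ln(1/\delta)}n}+\frac\gamma2 .
$$

*For $T\ge2$ and $0<\gamma\le1$, no learner achieves a smaller coefficient of $\gamma$, even if both (a) and (b) hold.*

The proof is in Appendix E. This bound is smaller than (1) for all values of the parameters.

## 5 Conclusion and Future Work

We have determined the minimax excess risk of the ITID model with conditional entropy as the measure of invariance. Invariance reduces the cost of fitting noise and limits the damage caused by shift. It does not remove the cost of memorization unless the learner has side information.

Two questions remain. The first is how much unlabeled data can replace the exact input distribution in Theorem 4(b). The second is whether, for multiclass learners other than ERM, graph dimension can be replaced by the smaller dimensions used in [12].

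## References

[1] G. Zheng, J. Sang, H. Li, J. Yu and C. Xu, "A generalization theory based on independent and task-identically distributed assumption," arXiv:1911.12603, 2019.

[2] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*. Cambridge University Press, 2014.

[3] P. Massart and É. Nédélec, "Risk bounds for statistical learning," *Ann. Statist.*, vol. 34, 2006.

[4] E. Giné and V. Koltchinskii, "Concentration inequalities and asymptotic results for ratio type empirical processes," *Ann. Probab.*, vol. 34, 2006.

[5] Y. Baraud, "Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class," arXiv:1411.5571.

[6] P. Major, "Sharp estimate on the supremum of a class of partial sums of small i.i.d. random variables," arXiv:1407.1224, and its sequel arXiv:1407.1234.

[7] M. Blanchard and V. Voráček, "Tight bounds for local Glivenko–Cantelli," arXiv:2308.01896.

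[8] Z. Chen, Y. Liang and X. Wang, "Uniform convergence and optimal agnostic learning under Dobrushin dependence," arXiv:2612.24970.

[9] M. Hellman and J. Raviv, "Probability of error, equivocation, and the Chernoff bound," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[10] S. Hanneke, K. G. Larsen and N. Zhivotovskiy, "Revisiting agnostic PAC learning," arXiv:2407.19777.

[11] M. E. Mathiasen, J. Qian and N. Zhivotovskiy, "An optimal agnostic PAC algorithm," arXiv:2608.06363.

[12] X. Li, A. Han, J. Jiang and J. Gao, "Optimistic rates for multiclass PAC learning," arXiv:2608.10869.

[13] H. Shao, O. Montasser and A. Blum, "A theory of PAC learnability under transformation invariances," arXiv:2202.07552.

[14] H. Ye et al., "Towards a theoretical framework of out-of-distribution generalization," arXiv:2106.04496.

[15] M. Yi et al., "Breaking correlation shift via conditional invariant regularizer," arXiv:2207.06687.

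[16] S. Ben-David et al., "A theory of learning from different domains," *Machine Learning*, vol. 79, 2010.

[17] G. Benedek and A. Itai, "Learnability with respect to fixed distributions," *Theoret. Comput. Sci.*, vol. 86, 1991.

[18] R. Dudley, S. Kulkarni, T. Richardson and O. Zeitouni, "A metric entropy bound is not sufficient for learnability," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[19] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.

[20] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[21] O. Goldreich, R. Rubinfeld and M. Sudan, "Learning polynomials with queries: the highly noisy case," *SIAM J. Discrete Math.*, vol. 13, 2000.

[22] B. Derrida, "A generalization of the random energy model which includes correlations between energies," *J. Physique Lett.*, vol. 46, 1985.

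## Appendix

Let $P_n$ be the empirical measure on $\Omega$. We use four standard results.

- **Sauer's lemma [2].** A family of VC dimension at most $v$ has at most $(eN/v)^v$ traces on $N\ge v$ points. Consequently, merging two such families, or combining their members by a fixed Boolean operation, gives VC dimension $\lesssim v$.
- **Haussler's bound [19].** For any probability measure $\mu$ and $0<\epsilon\le1$, such a family has at most $e(v+1)(2e/\epsilon)^v$ members with pairwise distances $\mu(A\triangle A')>\epsilon$.
- **Bernstein's inequality [20].** If $|g|\le1$ and $Pg^2\le\sigma^2$, then $|(P_n-P)g|\lesssim\sqrt{\sigma^2u/n}+u/n$ with probability at least $1-2e^{-u}$.
- **McDiarmid's inequality [20].** If changing one sample point changes $\Phi$ by at most $1/n$, then each of $\pm(\Phi-\mathbb E\Phi)$ is at least $t>0$ with probability at most $e^{-2nt^2}$.

The last two need only independence. We also use

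$$
\ln(e+uw)\le\ln(e+u)+\ln w\le(1+\ln w)\ln(e+u)\qquad(u\ge0,\ w\ge1), \tag{3}
$$

and

$$
\Psi\gtrsim\min\{\alpha,1\},\qquad\qquad \Psi\lesssim\sqrt\alpha\quad\text{if }\alpha\le1. \tag{4}
$$

For the first part of (4), note that $0\le\ln(\lambda^2/\gamma)\le2\lambda$. Hence (3) gives $\Psi\ge\alpha/(3\ln(e+\alpha))$. For the second part, if $\lambda\le2\ln(e/\alpha)$, use $\Psi\le\alpha\lambda$. Otherwise $\ln(e+\xi)\ge\ln(\alpha/\gamma)\ge\lambda/2$, so $\Psi\le2\alpha$.

### A Proof of Theorem 1

As in [1], we compare $h$ with its most likely prediction given $Z$. The new step is Lemma 5, which groups the task configurations by how often $h$ departs from that prediction. We begin with four preparatory lemmas. The first inequality of Lemma 1 appears in [9] and as Lemma 1 of [1].

**Lemma 1.** *If a finite distribution has entropy $H$ and largest mass $1-\eta$, then $2\eta\le H$ and $\eta\ln(e/\eta)\le2H$.*

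*Proof.* We have $H\ge H_2(\eta)$ and $H\ge-\log_2(1-\eta)$. The first is at least $2\eta$ on $[0,1/2]$ by concavity. The second is at least $2\eta$ on $[1/2,1)$ by convexity. Adding $\eta\le H$ and $\eta\ln(1/\eta)\le H_2(\eta)\le H$ gives the other claim. ∎

We regard a map $f:[T]\to\mathcal Y$ as the predictor $f(Z)$.

**Lemma 2.** $\mathbb E\sup_f|L_S(f)-L_P(f)|\le\sqrt{T/n}$.

*Proof.* Put $\Delta_{zy}=(P_n-P)(Z=z,Y=y)$. The supremum is at most $\sum_z(\sum_y\Delta_{zy}^2)^{1/2}$. Independence gives $\mathbb E\Delta_{zy}^2\le P(Z=z,Y=y)/n$. By Jensen's inequality and Cauchy–Schwarz, the expectation is at most $\sum_z\sqrt{P(Z=z)/n}\le\sqrt{T/n}$. ∎

The next two lemmas are versions of known local estimates [3]–[6], [8]. We prove the forms we need, which allow non-identical distributions and a small envelope. In both, $\mathcal A$ is a family of subsets of a set $B\subseteq\Omega$, of VC dimension at most $v\ge1$. We assume, for some $\tau>0$ and $\ell\ge1$, that

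$$
P(A)\le\tau\quad(A\in\mathcal A),\qquad P(B)\le\tau e^\ell. \tag{5}
$$

**Lemma 3.** *For every $s>0$,*

$$
\Pr\{\exists A\in\mathcal A:\ nP_n(A)\ge s\}\le e^{v\ell}(250\,n\tau/s)^s.
$$

*Proof.* The bound is trivial for $s\le250n\tau$ and decreases beyond that point. So we may assume that $s$ is an integer.

Let $E\subseteq\Omega^s$ be the set of tuples contained in a single member of $\mathcal A$. Since $E$ is symmetric, the probability is at most

$$
\sum_{i_1<\dots<i_s}(D_{i_1}\otimes\dots\otimes D_{i_s})(E)\le\frac{n^s}{s!}P^{\otimes s}(E)\le\Big(\frac{en}s\Big)^sP^{\otimes s}(E).
$$

It suffices to show that $P^{\otimes s}(E)\le(82\tau)^se^{v\ell}$. If $s\le v$ or $P(B)\le\tau$, this follows from $P^{\otimes s}(E)\le P(B)^s$.

Otherwise put $\theta=\tau/P(B)\in[e^{-\ell},1)$ and $N=\lceil s/\theta\rceil\le2s/\theta$. Draw $s+N$ independent points from $P_B=P(\cdot\mid B)$. If the first $s$ points lie in some $A\in\mathcal A$, fix such an $A$. By Markov's inequality, it contains at most $4s$ of the other points with conditional probability at least $1/2$. So, with probability at least $P_B^{\otimes s}(E)/2$, some trace of size at most $5s$ contains the first $s$ indices.

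Now condition on the points and permute them at random. A given trace of size at most $5s$ contains the first $s$ indices with probability at most $(5s/(s+N))^s\le(5\theta)^s$. The number of traces is at most $(3es/(v\theta))^v\le(3e)^s\theta^{-v}$. Therefore

$$
P_B^{\otimes s}(E)\le2(15e)^s\theta^{s-v}\le82^s\theta^{s-v}.
$$

Multiplying by $P(B)^s$ proves the claim. ∎

**Lemma 4.** *Put $a=v\ell$. With probability at least $1-e^{-a}$,*

$$
\sup_{A\in\mathcal A}|(P_n-P)(A)|\lesssim\sqrt{\frac{\tau a}n}+\frac{a}{n\ln(e+a/(n\tau))}.
$$

*Proof.* First suppose that $u=a/(n\tau)\ge1$. Take $s=C_1a/\ln(e+u)$, where $C_1\ge4$ is a universal constant large enough that $s/(250n\tau)\ge\sqrt{e+u}$. By Lemma 3, $P_n(A)\le s/n$ for all $A$, except with probability $e^{a-C_1a/2}\le e^{-a}$. Since also $P(A)\le\tau\le\sqrt{\tau a/n}$, the claim follows.

Now suppose that $n\tau>a$, and put $J=\lceil\log_2(n\tau/a)\rceil$. For $0\le j\le J$, choose a maximal $2^{-j}\tau$-separated subfamily of $\mathcal A$ for the distance $P(A\triangle A')$. Let $\pi_jA$ be a member of it nearest to $A$, and put $\pi_{-1}A=\emptyset$. Haussler's bound for $P_B$, together with (5), shows that this subfamily has at most $e^{C_2a(j+1)}$ members.

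Each increment $\mathbb I_{\pi_jA}-\mathbb I_{\pi_{j-1}A}$ has second moment at most $3\cdot2^{-j}\tau$. Apply Bernstein's inequality to all increments at level $j$, with $u$ a large constant multiple of $a(j+1)$. Except with probability $e^{-a}/2$, for all $A$,

$$
|(P_n-P)(\pi_JA)|\lesssim\sum_{j=0}^J\left(\sqrt{\frac{2^{-j}\tau a(j+1)}n}+\frac{a(j+1)}n\right)\lesssim\sqrt{\frac{\tau a}n}+\frac{a(J+1)^2}n .
$$

The sets $A\triangle\pi_JA$ lie in $B$, have probability at most $a/n$, and form a family of VC dimension $\lesssim v$. Moreover $P(B)\le(a/n)e^{\ell+J}$. Apply Lemma 3 to them with $s$ a large constant multiple of $a(J+1)$. Except with probability $e^{-a}/2$, all of them have empirical measure $\lesssim a(J+1)/n$.

Finally, $(J+1)^2\lesssim2^{J/2}\lesssim\sqrt{n\tau/a}$. Hence the total deviation is $\lesssim\sqrt{\tau a/n}$. ∎

Let $f_h(z)$ be a most likely value of $h(X)$ given $Z=z$ under $P$. Write $C_h=\{h(X)=Y\}$ and $C_f=\{f(Z)=Y\}$, both subsets of $\Omega$.

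**Lemma 5.** *Fix $\gamma\in(0,1]$ and an integer $d'\ge\max\{d,T\}$, and put $\alpha'=d'/n$. With probability at least $1-e^{-5d'}$, every $h\in\mathcal H$ with $\gamma_P(h)\le\gamma$ satisfies*

$$
|(P_n-P)(\mathbb I_{C_h}-\mathbb I_{C_{f_h}})|\lesssim\sqrt{m\gamma\alpha'}+\Psi(\gamma,\alpha').
$$

*Proof.* **(1) A common event.** The sets $C_f$ cannot shatter two points with the same value of $Z$, so their VC dimension is at most $T$. Let $\mathcal F$ consist of all sets $C_h\setminus C_f$ and $C_f\setminus C_h$. Its VC dimension is at most $v=C_0d'$, for a universal integer $C_0\ge2$.

Put $k_*=\lfloor\log_2\lambda\rfloor$. For $0\le k\le k_*$ and $1\le j\le m$, define

$$
\tau_{kj}=\frac{2\gamma j}{m2^k},\qquad\ell_k=2^{k+2}.
$$

Call $W\subseteq[T]$ *admissible for $(k,j)$* if $P(Z\in W)\le\tau_{kj}e^{\ell_k}$. For every admissible triple, apply Lemma 4 to those sets $F\cap\{Z\in W\}$, $F\in\mathcal F$, that have probability at most $\tau_{kj}$. The total failure probability is at most

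$$
m2^T\sum_{k\ge0}e^{-v2^{k+2}}\le2\cdot4^{d'}e^{-8d'}\le e^{-5d'}.
$$

Assume from now on that all these bounds hold.

**(2) Grouping the configurations.** Fix $h$ with $\gamma_P(h)\le\gamma$, and ignore configurations of probability zero. Put $\eta_z=P(h(X)\ne f_h(Z)\mid Z=z)$. For $k<k_*$ let

$$
W_k=\{z:\ 2^k\le\ln(e/\eta_z)<2^{k+1}\}.
$$

Let $W_{k_*}$ contain all remaining $z$, including those with $\eta_z=0$. Put $t_k=P(h(X)\ne f_h(Z),\,Z\in W_k)$. By Lemma 1,

$$
\sum_k2^kt_k\le\sum_zP(Z=z)\,\eta_z\ln(e/\eta_z)\le2\gamma .
$$

Let $I$ be the set of $k$ for which $W_k$ is nonempty, so that $|I|\le m$. For $k\in I$, put $j_k=\max\{1,\lceil m2^kt_k/(2\gamma)\rceil\}$. Then

$$
j_k\le m,\qquad t_k\le\tau_{kj_k},\qquad\sum_{k\in I}j_k\le2m.
$$

Each $W_k$ with $k\in I$ is admissible for $(k,j_k)$. For $k<k_*$, this holds because $P(Z\in W_k)\le t_ke^{2^{k+1}}$. For $k=k_*$, we have $m\le2^{k_*}\le\lambda$, and so $\tau_{kj_k}\ge\gamma/\lambda^2\ge e^{-2\lambda}\ge e^{-\ell_k}$.

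**(3) Summing over the groups.** Both $C_h\setminus C_{f_h}$ and $C_{f_h}\setminus C_h$ lie in $\{h(X)\ne f_h(Z)\}$. Their intersections with $\{Z\in W_k\}$ are therefore covered by step (1). Since $v\ell_k/(n\tau_{kj_k})\ge\alpha'4^k/\gamma$, the deviation is at most a constant times

$$
\sum_{k\in I}\sqrt{\frac{\gamma\alpha'j_k}m}+\sum_{k=0}^{k_*}\frac{\alpha'2^k}{\ln(e+\alpha'4^k/\gamma)}.
$$

The first sum is at most $\sqrt{2m\gamma\alpha'}$ by Cauchy–Schwarz. By (3) with $w=\lambda^2/4^k$, the second is at most

$$
\Psi(\gamma,\alpha')\sum_{k\le k_*}\frac{2^k}\lambda\Big(1+2\ln\frac\lambda{2^k}\Big)\lesssim\Psi(\gamma,\alpha').\qquad∎
$$

*Proof of Theorem 1.* By (4), the theorem is trivial if $\alpha>1$, so assume $\alpha\le1$. Define

$$
\Phi=\sup\big\{|L_S(h)-L_P(h)|-C_3R(\gamma):\ h\in\mathcal H,\ \gamma>0,\ \gamma\ge\gamma_P(h)\big\}.
$$

It suffices to show that $\Pr(\Phi\le0)\ge1/2$ for a universal $C_3$. Indeed, the lower tail in McDiarmid's inequality then gives $\mathbb E\Phi\le\sqrt{\ln2/(2n)}$. The upper tail gives the theorem, because $R(\gamma)\ge n^{-1/2}$.

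Apply Lemma 4 to the sets $C_h$, with $B=\Omega$, $\tau=\ell=1$ and $v=3d$. With probability at least $1-e^{-3}$, all gaps are $\lesssim\sqrt\alpha$. This handles $\gamma>1$, and it handles every $\gamma$ if $T\ge d$. Assume now that $T<d$.

Let $\gamma_i=2^{-i}$ for $0\le i\le i_*=\lceil2\log_2n\rceil$, and let $\lambda_i,m_i,\xi_i$ be the corresponding parameters. Apply Lemma 5 at each $\gamma_i$ with $d'=\max\{d,\lceil\lambda_i\rceil\}$. The failure probabilities sum to at most $\sum_ie^{-5\lambda_i}<0.01$. If $d'>d$, the bound of Lemma 5 is at most a constant times

$$
\sqrt{\gamma_i\lambda_i^2/n}+\lambda_i^2/n\lesssim n^{-1/2},
$$

since $m_i\le\lambda_i\lesssim\ln(en)$. So that bound is $\lesssim R(\gamma_i)$ in every case.

By Lemma 2 and Markov's inequality, $\sup_f|L_S(f)-L_P(f)|\le4\sqrt{T/n}$ with probability at least $3/4$. All the events above hold together with probability at least $1/2$. On their intersection, $\gamma_P(h)\le\gamma_i$ implies $|L_S(h)-L_P(h)|\lesssim R(\gamma_i)$.

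Given $\gamma\in(0,1]$, let $\gamma_i$ be the smallest grid point that is at least $\gamma$. It remains to check that $R(\gamma_i)\lesssim R(\gamma)$.

- If $\gamma\ge\gamma_{i_*}$, this follows from $\gamma_i\le2\gamma$, $m_i\le m$, $\lambda_i\le\lambda$ and $\xi_i\ge\xi/8$.
- Otherwise $i=i_*$, so $\gamma_i\le n^{-2}$ and $\xi_i\ge n$. Then $\sqrt{m_i\gamma_i\alpha}\lesssim n^{-1/2}$, and $\Psi(\gamma_i,\alpha)\lesssim\alpha\lesssim\Psi(\gamma,\alpha)$ by (4). ∎

### B Proof of Theorem 2

By Theorem 1 and $L_S(\hat h)\le L_S(h)$, with probability at least $1-\delta$,

$$
L_P(\hat h)\le L_P(h)+2CR(\gamma)+\sqrt{2\ln(1/\delta)/n}\qquad\text{for all }h\in\mathcal H.
$$

This proves the case $Q=P$.

In general, put $\nu=(P+Q)/2$, and let $f(z)$ be a most likely value of $h(X)$ given $Z=z$ under $\nu$. Assumption 1 gives $L_P(f)=L_Q(f)$. Hence, by Lemma 1,

$$
|L_P(h)-L_Q(h)|\le P(h\ne f)+Q(h\ne f)=2\nu(h\ne f)\le\gamma_\nu(h)\le\gamma.
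$$

Applying this to both $\hat h$ and $h$ completes the proof. ∎

### C Proof of Theorem 3

The upper bounds follow by integrating Theorem 2 over $\delta$. In C.1–C.3 we show that $\mathcal E_0$ is at least a constant times each term of (2), capped at one. In C.4 we show that $\mathcal E_1\ge\min\{2\gamma,1/2\}$. Since $\mathcal E_1\ge\mathcal E_0$, this proves the theorem.

In every construction, $G=(Z,X)$, the map $\phi$ is the projection onto $X$, and the labels are $0$ and $1$. Predicting another label never helps. A randomized predictor can be treated as a randomly chosen deterministic one, because risk is linear in the predictor. We use

$$
\chi^2\big(\mathrm{Ber}(\tfrac12+b)\,\|\,\mathrm{Ber}(\tfrac12-b)\big)=\frac{4b^2}{1/4-b^2}\le\frac{64}3b^2\qquad(|b|\le\tfrac14). \tag{6}
$$

#### C.1 The task term

This is the classical Assouad argument. Let $X=Z$ be uniform on $t=\min\{T,d\}$ points, and let $\mathcal H$ contain all binary functions on them. All conditional entropies vanish. At each point independently, choose $P(Y=1\mid X)=\frac12\pm b$ with a uniform sign, where $b=\frac18\min\{1,\sqrt{t/n}\}$.

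By (6), changing one sign changes the law of the sample by KL divergence at most $1/3$. By Pinsker's inequality, the total variation distance is below $1/2$. So the learner gets each sign wrong with probability at least $1/4$, at a cost of $2b/t$. Its expected excess risk is at least $b/2$.

#### C.2 The memorization term

If $d\le3$, then $\min\{1,\Psi\}\lesssim n^{-1/2}$ by (4), and C.1 suffices. Let $d\ge4$. We plant the graph of an affine function among uniform points, in the spirit of noisy polynomial reconstruction [21].

**The class.** Let $q$ be the power of two in $[4\lambda/\gamma,\,8\lambda/\gamma)$. Then

$$
q\ge4,\qquad\ln q\ge\lambda,\qquad H_2(1/q)\le\frac{\log_2(eq)}q\le\gamma.
$$

Let $\mathcal X=\mathbb F_q^{d-1}\times\mathbb F_q$. Let $\mathcal H$ consist of the indicators $h_\psi$ of the graphs of affine maps $\psi:\mathbb F_q^{d-1}\to\mathbb F_q$.

Among any $d+1$ points on one graph, one is an affine combination of the others. Every graph that contains the others contains it too. Thus the VC dimension is at most $d$.

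**The distributions.** Let $\mu$ be uniform on $\mathcal X$, let $\mu_\psi$ be uniform on the graph of $\psi$, and put $\epsilon=\min\{1,\Psi\}/32$. Define $P_\psi$ by the following table.

| Probability | $Z$ | $Y$ | Law of $X$ |
|---|---|---|---|
| $1/2$ | 1 | 0 | $\mu$ |
| $1/2-\epsilon$ | 1 | 1 | $\mu$ |
| $\epsilon$ | 2 | 1 | $\mu_\psi$ |

Every graph has $\mu$-measure $1/q$, and $\mu_\psi$-measure $0$, $1/q$ or $1$. So $\mathcal H$ is $\gamma$-dependent.

The classifier $\mathbb I_B$ has risk $\frac12-\epsilon(\mu_\psi(B)-\mu(B))$. Hence $h_\psi$ is Bayes optimal, with risk $\frac12-\epsilon(1-1/q)$.

**The lower bound.** Choose $\psi$ uniformly, and let $\mathbb I_B$ be the learner's output. Let $E$ be the event $\mu_\psi(B)-\mu(B)\ge1/4$.

Consider a reference experiment in which the observed pairs $(X,Y)$ are uniform and independent of $\psi$. The values of $\psi$ are uniform and pairwise independent. So, given $B$, the variable $\mu_\psi(B)$ has mean $\mu(B)$ and variance at most $q^{1-d}/4$. By Chebyshev's inequality, $E$ has reference probability $p_0\le4q^{1-d}\le q^{-d/2}$.

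Put $\mu'=(1-2\epsilon)\mu+2\epsilon\mu_\psi$. Then

$$
\mathrm{KL}(\mu'\|\mu)\le\mathrm{KL}(\mu'\|\mu)+\mathrm{KL}(\mu\|\mu')=2\epsilon\Big(1-\frac1q\Big)\ln\Big(1+\frac{2\epsilon q}{1-2\epsilon}\Big)\le2\epsilon\ln(1+4\epsilon q).
$$

The two experiments differ only when $Y=1$, and $4\epsilon q\le\Psi\lambda/\gamma\le\xi$. Their KL divergence is therefore at most

$$
n\epsilon\ln(e+\xi)\le\frac{d\lambda}{32}\le\frac{d\ln q}{32}.
$$

Let $p$ be the true probability of $E$. Data processing gives $p\ln(1/p_0)\le(d\ln q)/32+\ln2$. Hence $p\le\frac1{16}+\frac14<\frac12$.

The excess risk is nonnegative, and outside $E$ it is at least $\epsilon/2$. Its expectation is at least $\epsilon/4$.

#### C.3 The invariance term

Put $r=\max\{1,\lfloor m/4\rfloor\}$. Then $r\ge m/8$ and $r+1\le T$. If $r\ge2$, then $2^{4r-1}\le\lambda$. In all cases, $r4^r\le4\lambda$.

Suppose first that $\alpha r4^r>\gamma/4$. Then $\xi\ge\lambda/16\ge1/16$, and $m\lesssim\sqrt\lambda\lesssim\sqrt\xi$. Therefore

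$$
\frac{\sqrt{m\gamma\alpha}}{\Psi}=\sqrt{\frac m\xi}\,\ln(e+\xi)\lesssim1,
$$

and C.2 suffices. Assume from now on that $\alpha r4^r\le\gamma/4$. We use trees whose levels contribute additively, as in Derrida's generalized random energy model [22].

**The class.** Take $d$ disjoint rooted trees of depth $r$. Each node at depth $k-1$ has $M_k=2^{2^{k+1}}$ children. So each tree has $N_k=2^{2^{k+2}-4}$ nodes at depth $k$. The inputs are the non-root nodes and one extra point.

A hypothesis chooses one root-to-leaf path in each tree, and equals $1$ exactly on these paths. Two nodes of one tree cannot be shattered, so the VC dimension is at most $d$.

**The distributions.** Put $\tau_k=\gamma/(r2^{k+3})$ for $1\le k\le r$. Give each node at depth $k$ mass $\tau_k/d$ and the configuration $Z=k$. The total mass is

$$
\sum_k\tau_kN_k\le\gamma N_r/16\le1.
$$

The last step holds for $r=1$ because $N_1=16$, and for $r\ge2$ because $2^{r+2}\le\lambda$. Put the remaining mass on the extra point, with $Z=r+1$ and $Y=0$.

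Every hypothesis has conditional entropy

$$
\sum_k\tau_kN_kH_2(1/N_k)\le\sum_k\tau_k\log_2(eN_k)\le\sum_k\tau_k2^{k+2}\le\gamma.
$$

Choose a hidden path in each tree, uniformly and independently. At a node of depth $k$, let $Y=1$ with probability $\frac12+b_k$ if the node is on a hidden path, and $\frac12-b_k$ otherwise. Here $b_k>0$ is given by

$$
b_k^2=\frac{\alpha2^k}{32\tau_k}=\frac{\alpha r4^k}{4\gamma}\le\frac1{16}.
$$

The hidden paths form the Bayes classifier, which belongs to $\mathcal H$. Let $c_k$ be $\tau_k/d$ times the divergence (6) at $b=b_k$. Then

$$
nc_k\le\tfrac23\,2^k\le\tfrac12\ln M_k. \tag{7}
$$

**The lower bound.** Fix one tree and one depth $k$. Condition on the other hidden paths, and on this path down to depth $k-1$. There remain $M_k$ candidates $u$ for its next node.

Let $\mathbb P_u$ be the law of the sample given $u$, averaged over the rest of the path. Let $\mathbb P_0$ be the law obtained by treating all nodes of depth at least $k$ in this tree as off the path.

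Take two continuations through $u$ that agree exactly down to depth $t$. Under $\mathbb P_0$, their likelihood ratios have inner product $(1+\sum_{j=k}^tc_j)^n$, because only shared nodes contribute. Two independent uniform continuations agree down to depth $t$ with probability $\prod_{j=k+1}^tM_j^{-1}$. So (7) gives

$$
\mathbb E_0\Big(\frac{d\mathbb P_u}{d\mathbb P_0}\Big)^2\le\sum_{t=k}^r\ \prod_{j=k+1}^tM_j^{-1}\prod_{j=k}^tM_j^{1/2}\le2M_k^{1/2}.
$$

Let $E_u$ be the event that the learner assigns label $1$ to $u$ and to none of its siblings. These events are disjoint. Two applications of Cauchy–Schwarz give

$$
\frac1{M_k}\sum_u\mathbb P_u(E_u)\le\frac1{M_k}\sum_u\sqrt{2M_k^{1/2}\,\mathbb P_0(E_u)}\le\sqrt{2M_k^{-1/2}}\le\frac1{\sqrt2}.
$$

Thus, with probability at least $1-1/\sqrt2$, the learner disagrees with the Bayes classifier at some node of this depth and tree. Such a disagreement costs $2b_k\tau_k/d$. Summing over trees and depths, the expected excess risk is at least a constant times

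$$
\sum_{k=1}^rb_k\tau_k=\frac{\sqrt{r\gamma\alpha}}{16}\gtrsim\sqrt{m\gamma\alpha}.
$$

#### C.4 The shift term

Fix $0<g<\min\{\gamma,1/4\}$, and take $N\ge2$ so large that $g+H_2(1/N)\le\gamma$. Let $\mathcal X=\{\star,0,1,\dots,N\}$. For $j\in[N]$, let $h_j$ be the indicator of $\{\star,j\}$. This class has VC dimension one. Define $P$ and $Q_j$ as follows.

| $Z$ | Probability | $Y$ | $X$ under $P$ | $X$ under $Q_j$ |
|---|---|---|---|---|
| 1 | $g$ | 1 | $\star$ | $j$ |
| 2 | $g$ | 1 | $0$ | $j$ |
| 3 | $1-2g$ | 0 | $0$ | uniform on $[N]$ |

Under any mixture of $P$ and $Q_j$, the hypothesis $h_j$ is constant on $Z=1$, and every other hypothesis is constant on $Z=2$. On $Z=3$, each hypothesis has entropy at most $H_2(1/N)$. So the class is $\gamma$-dependent.

The law of the training sample does not depend on $j$. Let $\beta$ be the expected fraction of $[N]$ that the learner labels $1$. Its test risk, averaged over $j$, is

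$$
2g(1-\beta)+(1-2g)\beta\ge2g,
$$

while $L_{Q_j}(h_j)\le1/N$. Letting $N\to\infty$ and then $g\uparrow\min\{\gamma,1/4\}$ gives $\mathcal E_1\ge\min\{2\gamma,1/2\}$. ∎

Under $P$ alone and under $Q_j$ alone, all entropies in this example are at most $H_2(1/N)$, even for $g=1/4$. This justifies the remark after Definition 1.

### D Proof of Corollary 1

By Theorem 3, for small $\gamma$ either target implies $R(\gamma)\lesssim\gamma$. Conversely, both targets follow from $R(\gamma)\le c\gamma$ with a small universal $c$. The first term of $R$ accounts for $\min\{T,d\}/\gamma^2$.

Put $y=\alpha\lambda/\gamma$, so that $\Psi/\gamma=y/\ln(e+y\lambda)$. This expression increases with $y$. If it is bounded, then $y\lesssim\ln(e+\lambda)$ by (3). Conversely, if $y\le c'\ln(e+\lambda)$ with $0<c'<1$, then (3) gives

$$
\Psi/\gamma\le c'(1+\ln(1/c')).
$$

In that case also $\sqrt{m\gamma\alpha}/\gamma=\sqrt{my/\lambda}\lesssim\sqrt{c'}$. Both bounds tend to zero with $c'$. So the last two terms of $R$ require, and are controlled by, a sample size of order $d\lambda/(\gamma\ln(e+\lambda))$. ∎

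### E Proof of Theorem 4

In case (a), let $\hat f$ minimize $L_S$ over all maps $f:[T]\to\mathcal Y$. By Lemma 2, McDiarmid's inequality and $L_P(f)=L_Q(f)$, with probability at least $1-\delta$,

$$
L_Q(\hat f)\le\min_fL_Q(f)+2\sqrt{T/n}+\sqrt{2\ln(1/\delta)/n}.
$$

By Lemma 1, every $h\in\mathcal H$ disagrees with some $f$ with $Q$-probability at most $\gamma/2$. Hence $\min_fL_Q(f)\le L_Q(h)+\gamma/2$.

In case (b), the learner constructs a substitute for $Z$. It chooses a Markov kernel $\kappa$ from $\mathcal X$ to $[T]$ such that

$$
H(h(X)\mid Z')\le\gamma\quad\text{for all }h\in\mathcal H,\qquad\text{where }X\sim P_X,\ Z'\sim\kappa(\cdot\mid X).
$$

This condition involves only known objects. A solution exists, namely $P(Z\in\cdot\mid X)$.

The learner draws $Z_i'\sim\kappa(\cdot\mid X_i)$ independently for the training inputs, and a fresh $Z'$ for the test input. The pairs $(Z_i',Y_i)$ are independent, and their average law is the test law of $(Z',Y)$. The argument for (a) used only these properties and the entropy bound, so it applies with $Z'$ in place of $Z$.

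For optimality, let $Z=1$ have mass $\gamma$, spread uniformly over $N$ inputs. Label these inputs by a uniformly random binary function. Put the remaining mass on one further input, with $Z=2$ and $Y=0$. Let $\mathcal H$ contain all binary functions that vanish at that input.

Take IID data and $Q=P$. The class is $\gamma$-dependent and contains a perfect classifier. The input marginal is fixed and $Z$ is a function of $X$, so neither kind of side information reveals a label. Every learner errs with probability at least $1/2$ on each unseen input with $Z=1$. Its expected excess risk is therefore at least $\frac\gamma2(1-n/N)$, which tends to $\gamma/2$ as $N\to\infty$, for every $n$. ∎
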